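# Implicit Pruning of Linearly Redundant Weights by the Mini-Batch Integer-Fractional Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mixed integer-fractional (MIF) algorithm trains a backpropagation (BP) network with the ordinary gradient plus $\tau$ times a fractional gradient of order $\alpha\in(0,1)$. This paper asks what the fractional term does to weights that the training error does not determine, as happens when input features are linearly dependent. We consider fixed mini-batches, each used once per epoch in any order. We assume a local minimum that is nondegenerate apart from this linear redundancy, and at which every weight receives a nonzero gradient from some batch. For every $\tau>0$, almost every start in its basin, and sufficiently small learning rates, the iterates follow a gradient flow of a weighted $\ell_{1-\alpha}$ penalty along the minimizers. This flow stops in finite time at a network in which each hidden neuron uses only linearly independent features. A constant rate $\eta$ brings the iterates within $O(\eta)$ of that network, and slowly decreasing rates give exact convergence. The same mechanism can turn a strict saddle point into a trap.

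**Keywords:** BP neural networks; integer-fractional gradient; implicit regularization; pruning

## 1. Introduction

Fractional-order differentiation has been used to modify BP training in several ways. Bao et al. [1] and Han and Dong [2] replaced the gradient by fractional gradients. Zhang et al. [3] kept the ordinary gradient and added a Caputo-type term, which gives the MIF algorithm. These works study whether training converges. When many weight vectors fit the data equally well, it also matters which one is returned.

This selection problem is well studied for other algorithms. Gunasekar et al. [4] showed that mirror descent on linear models selects a Bregman projection of the initial point, and that natural gradient descent with finite steps need not. Jacobs et al. [5] studied the flow with step multiplier $1+c|w|$, which is the formal case $\alpha=0$ of MIF. Even et al. [6] and Sanyal et al. [7] tracked discretization errors in mirror coordinates for diagonal linear networks.

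Gradient noise produces a further, slower motion. Smith et al. [8] and Beneventano [9] computed the drift caused by one epoch of sampling without replacement. Li, Wang and Arora [10] derived the limiting motion of stochastic gradient descent along a manifold of minimizers over $O(\eta^{-2})$ steps. Li, Wen and Lyu [11] extended it to adaptive methods with $C^4$ preconditioners. Both [10] and [11] obtain sparsity in diagonal linear networks. Chen et al. [12] showed that noise can attract training to invariant subnetworks, including saddle points.

However, these results do not cover MIF. Its step multiplier has an infinite slope at zero, so the smooth limit theorems fail exactly where a weight vanishes. Its integer-order term keeps zero weights moving, so sparse networks are not invariant sets either. This leaves a natural question: *what does the fractional term do to weights that the training error cannot see?*

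The main contribution of this paper is an answer for linear redundancy. Under the assumptions summarized in the abstract, mini-batch MIF removes the redundancy, however small $\tau$ is. We identify the singular limiting flow and show that it almost always stops at a sparse point in finite time. We then prove that the algorithm follows it through every singularity and for all later time. This is narrower than [10,11] in the geometry of the minimizers. It goes beyond them in allowing a non-Lipschitz preconditioner, adversarial batch orders and an infinite time horizon.

Section 2 describes the algorithm, and Section 3 states and proves the theorems. Section 4 gives examples, and Section 5 concludes.

## 2. Method

### 2.1. Network Structure

The network of [3] maps $\mathbf x\in\mathbb R^n$ to $f(Qf(P\mathbf x))$, where the sigmoid $f$ acts entrywise. Let $w\in\mathbb R^N$ collect the entries of $P$ and $Q$. Split the training samples into $B$ fixed batches, let $E_b$ be half the squared error on batch $b$, and put $E=E_1+\dots+E_B$.

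Suppose that the training inputs $\mathbf x^d$ span a space of dimension $r<n$. Then no $E_b$ changes along the subspace

$$K=\{(P,0):P\mathbf x^d=0\text{ for all }d\}.\tag{1}$$

### 2.2. Fractional Parameter Update

The fractional gradient in [3, Equations (17)–(20)] is the ordinary partial derivative multiplied by $w_i^{1-\alpha}/\Gamma(2-\alpha)$. For negative weights we read the power as $|w_i|^{1-\alpha}$. Fix $0<\alpha<1$ and $\tau>0$. The mixed gradient is then $\mu(w_i)\partial_iE$, where

$$\mu(y)=1+c|y|^\beta,\qquad \beta=1-\alpha,\qquad c=\tau/\Gamma(2-\alpha).$$

Elementary estimates for $|y|^\beta$ give

$$\left|\frac1{\mu(y)}-\frac1{\mu(y')}\right|\le c\min\{|y-y'|^\beta,\ |y|^{-\alpha}|y-y'|\}.\tag{2}$$

**Definition 1.** *The mirror coordinate and the Bregman divergence of MIF are*

$$\psi(y)=\int_0^y\frac{dy'}{\mu(y')},\qquad D(u,w)=\sum_i\int_{u_i}^{w_i}\frac{y-u_i}{\mu(y)}\,dy.$$

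We apply $\psi$ entrywise. On bounded sets, $\psi$ is bi-Lipschitz and $D(u,w)$ is comparable to $|w-u|^2$. As a function of $u$ and $\theta=\psi(w)$, the divergence is $C^2$, with

$$\nabla_\theta D=w-u,\qquad \nabla_uD=\psi(u)-\psi(w).\tag{3}$$

### 2.3. Algorithm

**Algorithm 1** Mini-batch MIF

1. Choose $w^0$ and learning rates $\eta_l>0$. Set $l=0$.
2. Set $w=w^l$ and choose any order of the batches.
3. For each batch $b$ in turn, update all weights by $w_i\leftarrow w_i-\eta_l\,\mu(w_i)\,\partial_iE_b(w)$.
4. Set $w^{l+1}=w$, increase $l$, and return to step 2.

The case $B=1$ is the update written in [3]. Batches of size one give cyclic training and random reshuffling. We define the slow time $s_l=\sum_{j<l}\eta_j^2$ and the noise levels

$$F_i(w)=\sum_{b=1}^B(\partial_iE_b(w))^2 .$$

## 3. Convergence Analysis

In this section the $E_b$ are arbitrary $C^2$ functions. The letter $C$ denotes constants that do not depend on the learning rates or batch orders.

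**Assumption 1.** *Every $E_b$ is invariant under translations by a linear subspace $K$.*

**Assumption 2.** *There is a point $w^*$ such that $\nabla E(w^*)=0$ and $\nabla^2E(w^*)$ is positive definite on $K^\perp$.*

**Assumption 3.** *$F_i:=F_i(w^*)>0$ for every $i$.*

All batch gradients lie in $K^\perp$, and $A=w^*+K$ consists of local minimizers. Put $\rho=\operatorname{dist}(w,A)$. For small $\rho$, the excess error $E(w)-E(w^*)$ is comparable to $\rho^2$, and there is $\lambda>0$ with

$$\langle\nabla E(w),w-u\rangle\ge\lambda\rho^2\quad(u\in A),\qquad|\nabla E(w)|\le C\rho.\tag{4}$$

Continuous-time MIF is the equation

$$\frac{d}{d\sigma}\psi(w)=-\nabla E(w),\tag{5}$$

which is locally Lipschitz in $\psi(w)$. The *basin* $\Omega$ is the set of starts $w^0$ whose solution converges to a point $\pi(w^0)\in A$.

The basin is an open neighborhood of $A$. Indeed, near $a\in A$, (3) and (4) show that $D(a,w)$ does not increase and that the excess error decays exponentially, so the solution converges. Openness follows from continuous dependence on the start.

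A *cell* $\mathcal C$ is a nonempty set consisting of all points of $A$ with a given sign vector. If $Z$ is its set of zero coordinates, its tangent space is $K_{\mathcal C}=\{v\in K:v_i=0\text{ for }i\in Z\}$. A *vertex* is a cell of dimension zero. For the subspace (1), a point is a vertex exactly when the features used by each hidden neuron are linearly independent on the training set. Each neuron then has at most $r$ nonzero incoming weights.

**Definition 2.** *Let*

$$R(u)=\frac c2\sum_iF_i\,|u_i|^{1-\alpha}.$$

*The pruning flow $u_a(s)$ starts at $a\in A$ and moves in its current cell $\mathcal C$ according to*

$$\dot u\in K_{\mathcal C},\qquad\sum_{i\notin Z}\left(\frac{\dot u_i}{\mu(u_i)}+\partial_iR(u)\right)v_i=0\quad\text{for all }v\in K_{\mathcal C}.\tag{6}$$

*When it reaches the boundary of $\mathcal C$, it continues in the cell of the point reached.*

Thus (6) is a Riemannian gradient flow of $R$ in which a weight that reaches zero stays there. It is classical that the local minimizers of such penalties on an affine space are its vertices [13,14]. The point here is that MIF produces this penalty without being given it.

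**Theorem 1.** *Under Assumptions 1–3, every pruning flow is well defined, changes cell at most $\dim K$ times, and is constant after a finite time. For almost every $a\in A$, its final value is a vertex.*

**Theorem 2.** *Under Assumptions 1–3, the following holds for almost every $w^0\in\Omega$. The pruning flow $u$ from $\pi(w^0)$ ends at a vertex $u^\infty$. For every $\varepsilon>0$ there is $\bar\eta>0$ such that, for all rates $\eta_l\le\bar\eta$ and all batch orders:*

*(a) $|w^l-u(s_l)|\le\varepsilon$ whenever $s_l\ge\varepsilon$;*

*(b) if $\eta_l\to0$ and $\sum_l\eta_l^2=\infty$, then $w^l\to u^\infty$;*

*(c) if $\eta_l=\eta$ for all $l$, then $\limsup_l|w^l-u^\infty|\le C\eta$.*

The last theorem needs none of Assumptions 1–3, and it applies to saddle points as well as minima.

**Theorem 3.** *Let $\nabla E(u)=0$ and $Z=\{i:u_i=0\}$. Suppose that $F_i(u)>0$ for $i\in Z$, and that $\nabla^2E(u)$ restricted to the remaining coordinates is positive definite. Then there is $\varepsilon>0$ such that, for every sufficiently small constant rate $\eta$ and all batch orders,*

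$$|w^0-u|\le\varepsilon\eta^{1/(1+\alpha)}\quad\Longrightarrow\quad\limsup_l|w^l-u|\le C\eta.$$

**Proof of Theorem 1.** We first prove finite termination and then show that the exceptional starts form a null set.

Fix a cell $\mathcal C$ of dimension $k\ge1$. Equation (6) is smooth in $\mathcal C$. Since $R$ is strictly concave there, the cell has at most one equilibrium, which maximizes $R$ on $\mathcal C$.

Taking $v=\dot u$ in (6) gives $\frac d{ds}R(u)=-\sum_i\dot u_i^2/\mu(u_i)$. The sublevel sets of $R$ are bounded. Hence solutions starting in a compact set $G\subset\mathcal C$ stay in a fixed bounded set and satisfy

$$\int|\dot u|^2\,ds\le C.\tag{7}$$

Next fix $a^0\in\mathcal C$ and take $v=a^0-u$. This gives

$$\sum_{i\notin Z}\frac{\dot u_i(u_i-a^0_i)}{\mu(u_i)}=\frac{c\beta}2\sum_{i\notin Z}F_i\left(|a_i^0||u_i|^{-\alpha}-|u_i|^\beta\right),$$

and therefore

$$\sum_{i\notin Z}|u_i|^{-\alpha}\le C(1+|\dot u|).\tag{8}$$

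Suppose that a nonconstant solution stays in $\mathcal C$ forever. By (7), $\dot u\to0$ along some sequence of times tending to infinity. By (8), the corresponding points lie in a compact subset of $\mathcal C$, so they accumulate at the equilibrium. This is impossible because $R$ strictly decreases.

A nonconstant solution therefore has a finite maximal existence time $T$. By (7) it has a limit at $T$, which lies in $\overline{\mathcal C}\setminus\mathcal C$. A coordinate that is nonconstant on $\mathcal C$ vanishes there, so the new cell has smaller dimension. This proves the first assertion.

Let $\mathcal N$ be the set of starts whose flow does not end at a vertex, and let $\mathcal H^k$ denote Hausdorff measure. We show by induction on $k=\dim\mathcal C$ that $\mathcal H^k(\mathcal N\cap\mathcal C)=0$. For $k=0$ the set is empty. For $k\ge1$, the induction hypothesis gives $\mathcal H^{k-1}(\mathcal N')=0$, where $\mathcal N'=\mathcal N\cap(\overline{\mathcal C}\setminus\mathcal C)$.

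For two solutions $u,v$ in $\mathcal C$, (3) and (6) give

$$\frac d{ds}D(u,v)=-\sum_{i\notin Z}(v_i-u_i)\big(\partial_iR(v)-\partial_iR(u)\big)+\sum_{i\notin Z}\chi_i\dot u_i,$$

where $\chi_i=\psi(u_i)-\psi(v_i)-(u_i-v_i)/\mu(u_i)$. The first term is nonnegative by concavity. By (2), $|\chi_i|\le c|u_i|^{-\alpha}|u_i-v_i|^2$. Thus (8) yields

$$\frac d{ds}D(u,v)\ge-C(1+|\dot u|^2)\,D(u,v).\tag{9}$$

Take $a,a'\in G$ with exit times $T\le T'\le T_0$. Apply (7) and (9) to $u_a(s)$ and $u_{a'}(s+T'-T)$ on $[0,T)$. We obtain

$$|a-u_{a'}(T'-T)|\le C|u_a(T)-u_{a'}(T')|.$$

The speed is bounded near $G$ and the solutions are bounded, so $|u_{a'}(T'-T)-a'|\le C(T'-T)$. Consequently, such a start is a Lipschitz function of its exit time and exit point.

The starts in $\mathcal N\cap G$ that exit by time $T_0$ thus form a Lipschitz image of a subset of $[0,T_0]\times\mathcal N'$, which is $\mathcal H^k$-null. Countably many pairs $(G,T_0)$ cover all of $\mathcal C$ except its possible equilibrium. This completes the induction. □

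The other two proofs rest on an expansion of one epoch that remains useful when a weight crosses zero.

**Lemma 1.** *For a bounded set $U$ there are constants $C$ and $L\ge1$ with the following property. An epoch with small rate $\eta$, started at $w\in U$, stays within $L\eta/2$ of $w$. Its end point $w^+$ satisfies*

$$\psi(w^+)-\psi(w)=-\eta\big(\nabla E(w)+e\big)-\eta^2S,\qquad|e|\le C\eta,\quad|S|\le C\eta^{-\alpha}.\tag{10}$$

*Moreover,*

$$\left|S_i-\tfrac12F_i(w)\mu'(w_i)\right|\le C\eta|w_i|^{-1-\alpha}\quad\text{if }|w_i|\ge L\eta.\tag{11}$$

*Under Assumption 1, $e\in K^\perp$.*

**Proof of Lemma 1.** Each of the $B$ updates has size $O(\eta)$, which gives the first claim. One update moves a coordinate from $y$ to $y+\Delta$, where $\Delta=-\eta\mu(y)g$ and $g$ is the current batch derivative. Hence

$$\psi(y+\Delta)-\psi(y)=-\eta g+\int_0^\Delta\left(\frac1{\mu(y+y')}-\frac1{\mu(y)}\right)dy'.$$

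Sum over the epoch. The terms $-\eta g$ give $-\eta(\nabla E(w)+e)$, where $e$ collects the changes in the batch gradients between $w$ and the intermediate points. Thus $|e|\le C\eta$, and $e\in K^\perp$ under Assumption 1. The integrals define $-\eta^2S_i$, and each is $O(\eta^{1+\beta})$ by (2).

If $|w_i|\ge L\eta$, the coordinate stays within $|w_i|/2$ of $w_i$. On this interval $\psi''=-\mu'/\mu^2$, and both $\psi'''$ and $\mu''$ are $O(|w_i|^{-1-\alpha})$. The integral therefore equals

$$-\tfrac12\eta^2g^2\mu'(w_i)+O(\eta^3|w_i|^{-1-\alpha}).$$

Since $g=\partial_iE_b(w)+O(\eta)$, (11) follows. □

Wherever $F_i(w)$ is bounded away from zero, we may enlarge $L$ and find $\kappa>0$ such that

$$\operatorname{sgn}(w_i)S_i\ge\kappa|w_i|^{-\alpha}\quad\text{if }|w_i|\ge L\eta.\tag{12}$$

Using the bound on $S$ in (10) when $|w_i|<L\eta$, we obtain in all cases

$$w_iS_i\ge\kappa|w_i|^\beta-C\eta^\beta.\tag{13}$$

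**Lemma 2.** *Under Assumptions 1–3, let $u:[0,T]\to\mathcal C$ solve (6) within one cell. There are $\delta_0,\gamma>0$ such that, if $\eta\le\delta_0$, $0\le s\le T-\eta^2$ and $x=w-u(s)$ satisfies $|x|\le\delta_0$, then*

$$D(u(s+\eta^2),w^+)-D(u(s),w)\le-\gamma\Big(\eta\rho^2+\eta^2\sum_{i\in Z}|w_i|^\beta\Big)+C\eta^2|x|^2+C\eta^{2+\beta}.\tag{14}$$

**Proof of Lemma 2.** Write $\mathcal E$ for any term of size $O(\eta^2|x|^2+\eta^{2+\beta})$. By (4), (10) and $\rho\le|x|$, the squared increments of $\psi(w)$ and $u$ are of this size. Taylor's formula and (3) show that the left side of (14) equals

$$-\eta\langle x,\nabla E(w)+e\rangle-\eta^2\langle x,S\rangle+\eta^2\langle\psi(u)-\psi(w),\dot u\rangle+\mathcal E.$$

The component of $x$ in $K^\perp$ has norm $\rho$, and $e\in K^\perp$. By (4), the first term is at most $-\lambda\eta\rho^2+C\eta^2\rho$.

For $i\in Z$ we have $x_i=w_i$ and $\dot u_i=0$, and (13) applies. For $i\notin Z$, both $u_i$ and $w_i$ stay away from zero. Hence

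$$S_i=\partial_iR(u)+O(|x|+\eta),\qquad\psi(u_i)-\psi(w_i)=-x_i/\mu(u_i)+O(|x|^2).$$

Put $\xi_i=\dot u_i/\mu(u_i)+\partial_iR(u)$ for $i\notin Z$ and $\xi_i=0$ otherwise. The left side of (14) is then at most

$$-\lambda\eta\rho^2+C\eta^2\rho-\kappa\eta^2\sum_{i\in Z}|w_i|^\beta-\eta^2\langle\xi,x\rangle+\mathcal E.$$

By (6), the bounded vector $\xi$ is orthogonal to $K_{\mathcal C}$. The linear map that records the $K^\perp$-component and the $Z$-coordinates of a vector has kernel $K_{\mathcal C}$. Therefore

$$\operatorname{dist}(x,K_{\mathcal C})\le C\Big(\rho+\sum_{i\in Z}|w_i|\Big),\tag{15}$$

and $|\langle\xi,x\rangle|$ obeys a bound of the same form. Finally, $C\eta^2\rho\le\frac\lambda2\eta\rho^2+O(\eta^3)$. Since $\beta<1$, we also have $C|w_i|\le\frac\kappa2|w_i|^\beta$ for $i\in Z$ when $\delta_0$ is small. This proves (14). □

**Proof of Theorem 2.** The proof has four steps. The last uses Theorem 3, whose proof below is independent.

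*Step 1: a vertex is stable.* If $u$ is a vertex, (15) bounds $|x|$ itself. After reducing $\delta_0$, the negative term in (14) absorbs any fixed multiple of $\eta^2|x|^2$. Writing $D^+=D(u,w^+)$ and $D=D(u,w)$, we get

$$D^+\le D-\frac\gamma2\Big(\eta\rho^2+\eta^2\sum_{i\in Z}|w_i|^\beta\Big)+C\eta^{2+\beta}\le(1-\eta^2)D+C\eta^{2+\beta}.\tag{16}$$

*Step 2: tracking across cells.* Suppose that $u_a$ ends at a vertex. We claim that for every $\varepsilon>0$ there is $\delta>0$ such that

$$|w^0-a|\le\delta,\quad\sup_l\eta_l\le\delta\quad\Longrightarrow\quad\sup_l|w^l-u_a(s_l)|\le\varepsilon.\tag{17}$$

We use induction on the dimension of the cell of $a$. If $a$ is a vertex, (16) gives $D(a,w^l)\le\max\{D(a,w^0),C\delta^\beta\}$. For small $\delta$, this keeps the iterates where (16) is valid and proves (17).

Otherwise $u_a$ leaves its cell at a time $T$ and a point $a'$. Let $\delta'\le\varepsilon$ be supplied by the induction hypothesis for $a'$ and $\varepsilon/2$. Since $u_a$ is uniformly continuous, there is $\omega\in(0,T/2)$ such that a time shift of at most $2\omega$ changes $u_a$ by at most $\delta'/2$.

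Lemma 2 on $[0,T-\omega]$ and the discrete Gronwall inequality give

$$D(u_a(s_l),w^l)\le e^{CT}\big(D(a,w^0)+CT\delta^\beta\big)\qquad(s_l\le T-\omega).$$

For small $\delta\le\min\{\delta',\sqrt\omega\}$, this bound inductively keeps $|w^l-u_a(s_l)|$ below both $\delta_0$ and $\delta'/2$.

If $s_l$ never reaches $T-2\omega$, we are done. Otherwise let $l_1$ be the first index at which it does. Then $s_{l_1}\le T-\omega$ and $|w^{l_1}-a'|\le\delta'$. For $l\ge l_1$, the induction hypothesis gives

$$|w^l-u_a(T+s_l-s_{l_1})|\le\varepsilon/2.$$

Removing the time shift costs at most $\varepsilon/2$, which proves (17).

*Step 3: the initial phase.* Let $\Pi$ be the orthogonal projection onto $K$. Equation (5) conserves $\Pi\psi(w)$. Thus $\pi(w^0)\in\mathcal N$ implies $\Pi\psi(w^0)\in\Pi\psi(\mathcal N)$, and the latter set is null in $K$ by Theorem 1. Fubini's theorem and the local Lipschitz property of $\psi^{-1}$ show that such starts $w^0$ form a null set.

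Take any other $w^0\in\Omega$. Choose $\delta$ from (17) for $a=\pi(w^0)$ and $\varepsilon/2$. After some time $\sigma_0$, the solution of (5) stays within $\delta/2$ of $a$.

By (10), an epoch is an Euler step for (5) with an error $O(\eta_l^{1+\beta})$. Gronwall's inequality bounds the accumulated error up to time $\sigma_0+1$ by $C\bar\eta^\beta$. Let $l_0$ be the first index with $\sum_{l<l_0}\eta_l\ge\sigma_0$. For small $\bar\eta$,

$$|w^{l_0}-a|\le\delta,\qquad s_{l_0}\le\bar\eta(\sigma_0+1)<\varepsilon.$$

Now apply (17) from epoch $l_0$ and remove the shift $s_{l_0}$ by uniform continuity. This proves (a). If $l_0$ does not exist, then $s_l<\varepsilon$ for all $l$ and there is nothing to prove.

*Step 4: the limit.* We may assume that $\varepsilon$ is small. In cases (b) and (c), $s_l\to\infty$, so (a) shows that (16) holds at $u^\infty$ for all large $l$. Its second bound gives (b).

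For (c), sum the first bound in (16) and use $D\ge0$. At some epoch we must have

$$\eta\rho^2+\eta^2\sum_{i\in Z}|w_i|^\beta\le C\eta^{2+\beta}.$$

At that epoch, (15) gives $|w^l-u^\infty|\le C\eta^{1-\alpha/2}$. Since $1-\alpha/2>1/(1+\alpha)$, this lies within the radius of Theorem 3 for small $\eta$.

The Hessian at $u^\infty$ is positive semidefinite with kernel $K$, and no nonzero vector of $K$ vanishes on $Z$. Theorem 3 therefore applies and gives (c). □

**Proof of Theorem 3.** Let $I$ be the complement of $Z$. Put $x=w-u$ and $\zeta=\max_{i\in Z}|w_i|$, with $\zeta=0$ if $Z$ is empty. Let $x_I$ and $D_I$ be the parts of $x$ and $D(u,w)$ with indices in $I$.

Near $u$ we have $|\nabla E(w)|\le C|x|$ and $S_i=O(1)$ for $i\in I$. The Hessian assumption gives $\lambda>0$ with

$$\langle x_I,\nabla E(w)\rangle\ge\lambda|x_I|^2-C\zeta|x_I|.$$

By (3) and (10), one epoch changes $D_I$ by at most

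$$-\lambda\eta|x_I|^2+C\eta(\zeta+\eta)|x_I|+C\eta^2(|x_I|^2+\zeta^2+\eta^2).$$

Young's inequality then gives constants $\gamma>0$ and $M\ge1$ such that, for small $\eta$,

$$D_I^+\le(1-\gamma\eta)D_I+\gamma\eta M(\zeta^2+\eta^2).\tag{18}$$

Put $\delta=\eta^{1/(1+\alpha)}$ and consider the region

$$\zeta\le\varepsilon\delta,\qquad D_I\le2M\varepsilon^2\delta^2.$$

It contains the ball $|x|\le\varepsilon\delta$. Within it, $|x|\le C\varepsilon\delta$, with $C$ independent of $\varepsilon\le1$. If $i\in Z$ and $|w_i|\ge L\eta$, then (10), (12) and $\eta^2\delta^{-\alpha}=\eta\delta$ give

$$\operatorname{sgn}(w_i)\big(\psi(w_i^+)-\psi(w_i)\big)\le\eta\delta\left(C\varepsilon+C\eta/\delta-\kappa\varepsilon^{-\alpha}\right)\le-\eta\delta,$$

once $\varepsilon$ is fixed small enough. The coordinate moves by at most $L\eta/2$, so it keeps its sign. Since $\psi'\le1$, its absolute value decreases by at least $\eta\delta$. If instead $|w_i|<L\eta$, then $|w_i^+|\le2L\eta$.

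For small $\eta$ we have $2L\eta\le\varepsilon\delta$, so these estimates and (18) make the region invariant. They also show that $\zeta\le2L\eta$ from some epoch onward. Then (18) gives $\limsup D_I\le C\eta^2$. □

When $K\ne\{0\}$, both ingredients of the pruning are needed. If $\tau=0$, the component $\Pi w^l$ never changes. If $B=1$ and the rate is constant, the usual descent estimate and (4) give geometric decay of the excess error near $A$. The remaining displacement is then $O(\rho)$, so the limit tends to $\pi(w^0)$ as $\eta\to0$, and no slow motion occurs.

## 4. Examples

The following examples are analytic. All use batches of size one.

### 4.1. Networks of Any Width

Take one output and a subspace $V\subset\mathbb R^n$ of dimension $r$ that lies in no coordinate hyperplane. Choose $w^*$ with nonzero output weights $q_j$ and with rows $P_j$ whose restrictions to $V$ are nonzero and distinct up to sign.

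Present each input twice, with targets $z\pm\Delta$, where $z$ is the output of $w^*$ and $\Delta\ne0$. Then $\nabla E(w^*)=0$ and $\nabla^2E(w^*)=2J^TJ$, where $J$ is the Jacobian of the outputs.

To find $\ker J$, we use the standard pole argument for sigmoid networks (cf. [15]). A direction $(\dot P,\dot Q)$ that preserves all outputs on $V$ to first order satisfies

$$\sum_j\left[\dot q_jf(P_j\mathbf x)+q_j(\dot P_j\mathbf x)f'(P_j\mathbf x)\right]=0\qquad(\mathbf x\in V).$$

Put $\mathbf x=\xi\mathbf x_0$ for generic $\mathbf x_0\in V$ and continue to complex $\xi$. Only the index $j$ with the largest $|P_j\mathbf x_0|$ can contribute a pole at $\xi=\pi\sqrt{-1}/(P_j\mathbf x_0)$. Its two terms would give poles of different orders, so $\dot P_j\mathbf x_0=\dot q_j=0$. Repeating the argument gives $\dot Q=0$ and $\dot P|_V=0$.

By finite dimensionality, some finite set of inputs spanning $V$ already gives $\ker J=K$. Every $F_i$ is positive because $\Delta\ne0$, $q_j\ne0$ and no feature vanishes identically. Theorem 2 thus applies, and each hidden neuron of $u^\infty$ keeps at most $r$ of its $n$ incoming weights.

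For two identical features, the pruning time is explicit. The two incoming weights of a neuron have a fixed sum $a$ and the same noise level $F$. Starting from $(a-y_0,y_0)$ with $0<y_0<a/2$, the smaller weight vanishes at slow time

$$T=\frac2{c\beta F}\int_0^{y_0}\frac{1/\mu(y)+1/\mu(a-y)}{y^{-\alpha}-(a-y)^{-\alpha}}\,dy .$$

This time is of order $1/\tau$ as $\tau\to0$. The algorithm preserves exact ties between the two weights, so "almost every" cannot be replaced by "every" in Theorem 2.

### 4.2. A Global Basin

Consider one neuron $f(w\cdot\mathbf x)$ and $r$ linearly independent inputs, with no feature vanishing on all of them. Present each input twice, with two different targets in $[0,1]$ whose mean is $\bar z_d$. Up to a constant,

$$E(w)=\sum_d\big(f(w\cdot\mathbf x^d)-\bar z_d\big)^2,$$

and Assumptions 1–3 hold at its global minimizers.

Since $f$ is strictly increasing, $\langle\nabla E(w),w-a\rangle>0$ for $a\in A$ and $w\notin A$. Thus $D(a,\cdot)$ is a coercive Lyapunov function for (5), and $\Omega=\mathbb R^n$. Theorem 2(b) therefore gives a limit with at most $r$ nonzero weights from almost every start in $\mathbb R^n$.

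### 4.3. A Strict Saddle That Traps Training

Consider the network $f(qf(px))$ with ten samples. The inputs $1$ and $-1$ have target $1$, and eight inputs equal to $0$ have target $0$. At $(p,q)=(0,-2\ln4)$, every output equals $1/5$. Direct calculation gives

$$\nabla E=0,\qquad\partial_q^2E=\frac8{125},\qquad\partial_p^2E=-\frac{4q^2}{625},\qquad F_p>0.$$

This strict saddle satisfies Theorem 3. For every $\tau>0$ and every sufficiently small constant $\eta$, it draws a ball of radius of order $\eta^{1/(1+\alpha)}$ into a much smaller ball of radius $O(\eta)$. This contrasts with saddle avoidance results for ordinary random reshuffling [16]. Unlike in [12], the set $\{p=0\}$ is not invariant, and the trap exists at arbitrarily small learning rates.

## 5. Conclusions

The fractional term of mini-batch MIF acts as a hidden $\ell_{1-\alpha}$ penalty, weighted by the gradient noise. Under Assumptions 1–3 and with small learning rates, it removes all linear redundancy from almost every start in the basin, provided that $\sum_l\eta_l^2=\infty$. Convergence is exact when the rates also tend to zero. The same term can trap training at strict saddles.

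The selected vertex need not be the sparsest one, and the admissible learning rate depends on the data and the start. Curved sets of minimizers are covered only locally, by Theorem 3. A global result for them, and one for sampling with replacement, remain open.
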